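# Quickest Two-Commodity Flows in a Fixed Undirected Network

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $G$ be an undirected graph, possibly with parallel edges, in which every edge has capacity one and transmission time one. For two source–sink pairs we study the least time $T(v)$ in which a fractional dynamic flow can deliver $v$ units of each commodity. The graph is fixed and only $v$ varies.

We show that the function $T(v)$ can encode arbitrary linear-time computations. If membership of $k$ in a set $S$ of positive integers can be decided in $O(k)$ steps, then there are a graph $G$ and an integer $K$ such that $T(Kk)=k+4$ for $k\in S$ and $T(Kk)=k+5$ otherwise. Hence there is one graph for which the exact computation of $T(v)$ is EXPTIME-complete and cannot be done by a multitape Turing machine in $O(v/\log^2 v)$ steps. Moreover, it is undecidable whether the maximum flow value of a given graph is a convex function of the time horizon. These results hold with and without waiting at the nodes, and also for acyclic directed graphs.

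For integral flows without waiting, in contrast, $T(v)$ can be computed in $O(\log v)$ steps on every fixed graph.

## 1 Introduction

A road or communication network is built once and then used for many different loads. It is therefore natural to ask how the time needed for a transmission depends on the amount to be transmitted.

For one source and one sink this question was answered by Burkard, Dlaska and Klinz [2] in their paper on the *quickest flow problem*. Let $v(T)$ be the largest amount that can be sent within the horizon $T$, and let $T(v)$ be the least horizon that suffices for the amount $v$. Using the temporally repeated flows of Ford and Fulkerson [7], they proved that the differences $v(T)-v(T-1)$ form a bounded, nondecreasing sequence of integers. Thus $v(T)$ is convex and eventually affine, and $T(v)$ can be found with $O(\log v)$ minimum cost flow computations. Faster algorithms are due to Lin and Jaillet [15] and Saho and Shigeno [19]. Hoppe and Tardos [12] solved the problem with several sources and sinks of one commodity in polynomial time.

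In this paper we study the same two functions when the network is shared by *two commodities*. We choose a setting in which a simple answer might be expected: flows may be fractional, the graph is undirected, and all capacities and transmission times equal one. By the theorem of Hu [13], the static problem in such a graph is governed by the cut condition and has half-integral solutions for feasible integer demands. The cut condition also determines $T(v)$ up to a bounded additive term.

Our main result is that this bounded term is computationally universal. Call a set $S$ of positive integers a *linear-time set* if a deterministic multitape Turing machine, given $k$ in unary, decides in $O(k)$ steps whether $k\in S$. For every such set we construct a graph and an integer $K$ with

$$T(Kk)=\begin{cases}k+4 & \text{if } k\in S,\\ k+5 & \text{if } k\notin S\end{cases}\qquad\text{for all } k\ge 1. \tag{1}$$

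For instance, there is a graph in which the two commodities are delayed by one time unit exactly when $k$ is a prime. From (1) we obtain a single graph on which computing $T(v)$ is EXPTIME-complete and cannot be done in $O(v/\log^2v)$ steps. This bound rests on no unproved hypothesis, and it almost reaches the size of the time-expanded network. We also show that no algorithm can recognize the graphs for which the convexity theorem of [2] remains true.

The closest earlier work is that of Hall, Hippler and Skutella [10], who proved fractional multicommodity flows over time NP-hard, already for two commodities. Their networks are directed, and the hard instance is encoded in the network and its transmission times. Such reductions say nothing about a fixed network. When waiting is allowed, Fleischer and Skutella [6] give a fully polynomial approximation scheme for the minimum horizon. For static flows, Itai [14] showed that the *directed* two-commodity problem is as general as linear programming; see also De Loera and Onn [3] and Ding, Kyng and Zhang [4].

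Long horizons are known to cause hardness in other models. Orlin [17] proved PSPACE-completeness of periodic discrete optimization problems, and Balaji et al. [1] proved EXPTIME-completeness of finding optimal actions in finite-horizon Markov decision processes. Gottesman and Irani [9] gave hard tiling and Hamiltonian problems whose only input is the size of the system. For linear control systems, Fijalkow et al. [5] proved reachability undecidable with nonconvex control sets. On the other hand, Zhao, Zhao and Gan [21] show that termination of a convex polyhedral transition relation over the reals is decidable when every initial state is allowed. In our construction the conditions at the beginning and the end of the horizon are essential.

We use three ideas from the literature. Stacks are encoded by real numbers as in Siegelmann and Sontag [20]. Certain complementarity problems can be solved by one linear program, as observed by Mangasarian [16]. Finally, a variable is copied along a cycle of a transportation problem, as in [3].

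Section 2 describes the model. In Section 3 we simulate a Turing machine by a fixed system of linear inequalities repeated over time, and in Section 4 we realize every such system by an undirected graph. Section 5 contains the main theorem, its consequences, and a comparison with integral flows. Section 6 lists some open questions.

## 2 Quickest Two-Commodity Flows

A *network* is a finite undirected graph $G$, in which parallel edges are allowed, with four distinct terminals $s_1,s_1',s_2,s_2'$. We assume that $s_i'$ can be reached from $s_i$ for $i=1,2$. Time is discrete.

**Definition 1:** A *route* of commodity $i$ with horizon $T$ leaves $s_i$ at some time $\ge0$, arrives at $s_i'$ at some time $\le T$, and is at neither of these nodes in between. From time $t$ to time $t+1$ it either *waits* at a node or traverses an edge. In the latter case it *uses the edge at time $t$*.

A *dynamic flow* with horizon $T$ assigns nonnegative real weights to the routes. For every edge and every time $t$, the routes using the edge at time $t$ must have total weight at most one, where both commodities and both directions are counted. The flow *delivers* $v$ units of commodity $i$ if the routes of that commodity have total weight at least $v$. □

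By path decomposition in the time-expanded network, this is equivalent to the usual formulation with flow variables on the edges. We always disregard routes of weight zero.

**Definition 2:** The *value function* $v(T)$ is the largest $v$ such that some dynamic flow with horizon $T$ delivers $v$ units of each commodity. For a positive integer $v$, the *minimum transmission time* is

$$T(v)=\min\{T: v(T)\ge v\}. \qquad \square$$

We consider four *models*. Waiting may be allowed or forbidden, and the edges may be undirected or may carry an orientation which all routes must respect. The undirected model with waiting is the most permissive. The directed model without waiting, which is the one used in [2], is the most restrictive.

Let $n$ be the number of nodes. Let $\lambda$ be the largest value that a static flow can carry for both commodities simultaneously.

**Lemma 1:** In each of the four models, $v/\lambda\le T(v)\le\lceil v/\lambda\rceil+n-2$.

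*Proof:* Averaging a dynamic flow over the times $0,\dots,T-1$ gives a static flow of value at least $v/T$ for each commodity. This proves the lower bound. For the upper bound, decompose an optimal static flow into paths with at most $n-1$ edges and start these path flows at each of the times $0,\dots,\lceil v/\lambda\rceil-1$. □

For a fixed network, $T(v)$ can therefore be found by solving linear programs with $O(v)$ variables and constraints. This takes time polynomial in $v$.

## 3 Stationary Systems of Linear Inequalities

**Definition 3:** A *stationary system* of dimension $d$ consists of three finite lists $I,R,F$ of weak linear inequalities with rational coefficients. Those in $I$ and $F$ have $d$ variables, and those in $R$ have $2d$ variables. A *trajectory of length* $k\ge1$ is a sequence $x_0,\dots,x_{k-1}\in[0,1]^d$ such that

- $x_0$ satisfies $I$,
- $(x_{t-1},x_t)$ satisfies $R$ for $1\le t\le k-1$,
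- $x_{k-1}$ satisfies $F$.

A *rest point* is a vector $x\in[0,1]^d$ such that $(x,x)$ satisfies $R$. □

We shall show that every linear-time set is the set of trajectory lengths of such a system. The difficulty is that the trajectories of a given length form a convex set, whereas a machine has to branch. We first write the machine as a recursion with a single kind of nonlinearity, and then remove the nonlinearity by duality.

### 3.1 Machines as Piecewise Linear Recursions

For a vector $z$, let $z^+$ be the componentwise maximum of $z$ and $0$.

**Lemma 2:** Let $S$ be a linear-time set. There are a rational square matrix $A$, rational vectors $a,a'$, an index $i^*$ and a positive integer $c$ with the following property. For every $k\ge1$, the sequence

$$z_0=a-4^{-k}a',\qquad z_{j+1}=(Az_j)^+ \tag{2}$$

satisfies $z_0\ge0$, and coordinate $i^*$ of $z_{ck}$ is zero if and only if $k\in S$.

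*Proof:* Replace every tape by two stacks and encode tape symbols by binary words of fixed length. This gives a machine with finitely many states and $\ell$ binary stacks. Started with $1^k$ on its first stack and the other stacks empty, it decides whether $k\in S$ within $c'k$ steps, for some integer $c'$.

Each state carries one instruction. A *push* puts a prescribed symbol on a prescribed stack and leads to a prescribed state. A *pop* removes the top symbol of a prescribed stack, if there is one. Its successor state depends on the outcome $o\in\{0,1,\bot\}$, where $\bot$ means that the stack was empty. The accepting and the rejecting state are pops which lead back to themselves for every outcome.

Following [20], we encode a stack $\omega=\omega_1\omega_2\cdots$ with top symbol $\omega_1$ by

$$\langle\omega\rangle=\sum_i(2\omega_i+1)4^{-i}.$$

This number is $0$ for the empty stack. It lies in $[\frac14,\frac12)$ if $\omega_1=0$, and in $[\frac34,1)$ if $\omega_1=1$.

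The *code* of a configuration has one block $(\chi,\eta_1,\dots,\eta_\ell)$ for every state. In the block of the current state, $\chi=1$ and the $\eta_j$ encode the stacks. All other blocks are zero. Since $\langle1^k\rangle=1-4^{-k}$, the initial code is an affine function of $4^{-k}$.

We compute the code of the next configuration by three maps of the form $z\mapsto(A_iz)^+$.

The first map copies the code, which is nonnegative. For each pop state, with $\eta$ denoting the entry of the stack to be popped, it also computes $(\chi-4\eta)^+$, $(4\eta-2\chi)^+$ and $(4\eta-3\chi)^+$. The numbers

$$\chi_\bot=(\chi-4\eta)^+,\qquad \chi_1=(4\eta-2\chi)^+-(4\eta-3\chi)^+,\qquad \chi_0=\chi-\chi_\bot-\chi_1$$

are linear in the output of this map. We have $\chi_o=1$ if the state is current and the outcome is $o$, and $\chi_o=0$ otherwise.

The second map produces one block for every transition. For a push of the symbol $o$, it copies the block of the state and replaces the affected entry $\eta$ by $((2o+1)\chi+\eta)/4$. For a pop with outcome $o$, it produces the block with entries

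$$\chi_o\qquad\text{and}\qquad\bigl(\eta_j'-3(\chi-\chi_o)\bigr)^+,\quad j=1,\dots,\ell.$$

Here $\eta'_j=4\eta_j-(2o+1)\chi$ if stack $j$ is popped and $o\ne\bot$, and $\eta_j'=\eta_j$ otherwise. As $\eta_j'\le3\chi$, all blocks vanish except that of the transition actually taken. That block contains the new stack encodings.

The third map sums, for every state, the blocks of the transitions leading to it.

Finally put $A(z,z',z'')=(A_3z'',A_1z,A_2z')$. Three steps of (2) turn $(\text{code},0,0)$ into $(\text{next code},0,0)$. Take $c=3c'$, and let $i^*$ be the position of the entry $\chi$ of the rejecting state. □

### 3.2 Removing the Nonlinearity

The next lemma is a result of the type studied in [16]. What matters for us is that the resulting inequalities retain the block structure of the matrix, and that their solutions are bounded independently of the dimension. We write $\mathbf 1$ for the all-ones vector.

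**Lemma 3:** Let $M$ be a square matrix all of whose columns have $\ell_1$-norm at most $1/3$, and let $b$ be a vector.

(i) The equation $y=(My+b)^+$ has a unique solution $y^*$, and $\|y^*\|_1\le\frac32\|b\|_1$.

(ii) The linear system

$$y\ge0,\qquad y\ge My+b,\qquad \mu\ge0,\qquad \mu\le\mathbf 1+M^{\top}\mu,\qquad \mathbf 1^{\top}y\le b^{\top}\mu \tag{3}$$

is solvable. Every solution satisfies $y=y^*$ and $\|\mu\|_\infty\le\frac32$.

*Proof:* The map $y\mapsto(My+b)^+$ contracts $\ell_1$-distances by the factor $1/3$. It thus has a unique fixed point, and $\|y^*\|_1\le\frac13\|y^*\|_1+\|b\|_1$. This proves (i).

For any $y$ and $\mu$ put $\alpha=y-My-b$ and $\nu=\mathbf 1+M^\top\mu-\mu$. Then

$$\mathbf 1^\top y-b^\top\mu=\nu^\top y+\mu^\top\alpha. \tag{4}$$

Let $(y,\mu)$ solve (3). From $\|M^\top\mu\|_\infty\le\frac13\|\mu\|_\infty$ we get $\|\mu\|_\infty\le\frac32$, and hence $\mu_j+\nu_j\ge\frac12$ for all $j$. The four vectors on the right of (4) are nonnegative, while the left side is at most zero. Therefore $\nu_jy_j=\mu_j\alpha_j=0$, and so $y_j=0$ or $\alpha_j=0$ for each $j$. This means that $y=(My+b)^+$.

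For solvability take $y=y^*$. Let $J$ be the diagonal $0$–$1$ matrix marking the positive coordinates of $y^*$. The map $\mu\mapsto J(\mathbf 1+M^\top\mu)$ is a contraction in the maximum norm. Its fixed point satisfies $\|\mu\|_\infty\le\frac32$, so $\mathbf 1+M^\top\mu$ is positive. It follows that $\mu\ge0$ and $\nu\ge0$. If $y_j^*>0$, then $\nu_j=\alpha_j=0$. If $y_j^*=0$, then $\mu_j=0$. Hence (4) vanishes and (3) holds. □

### 3.3 Trajectory Lengths

**Theorem 1:** *For every linear-time set $S$ there is a stationary system with a rest point such that, for all $k\ge1$, a trajectory of length $k$ exists if and only if $k\in S$.*

*Proof:* Take the data of Lemma 2. Choose a rational $\varepsilon>0$ such that $\varepsilon$, $\varepsilon\|a'\|_1$ and the $\ell_1$-norms of the columns of $\varepsilon A$ are all at most $1/3$.

For $t=0,\dots,k-1$ introduce a block of variables $y_t=(r_t,z_{t,0},\dots,z_{t,c})$, where $r_t$ is a scalar, and impose

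$$\begin{aligned}
r_{k-1}&=\tfrac14, & r_t&=\tfrac14r_{t+1} && (t\le k-2),\\
z_{0,0}&=\varepsilon(a-r_0a'), & z_{t,0}&=\varepsilon z_{t-1,c} && (t\ge1),\\
& & z_{t,j}&=(\varepsilon Az_{t,j-1})^+ && (1\le j\le c).
\end{aligned} \tag{5}$$

The first line runs backwards in time and gives $r_0=4^{-k}$. In this way the machine receives the length of the trajectory as its input. Since the map $z\mapsto(Az)^+$ is positively homogeneous, $z_{t,j}$ is a positive multiple of the vector $z_{ct+j}$ in (2). Consequently

$$k\in S\iff\text{coordinate } i^* \text{ of } z_{k-1,c}\text{ is zero}. \tag{6}$$

The solution of (5) is nonnegative. It therefore remains a solution if we take the positive part of every right-hand side. The equations then have the form $y=(My+b)^+$ with $y=(y_0,\dots,y_{k-1})$. By the choice of $\varepsilon$, every column of $M$ has $\ell_1$-norm at most $1/3$. Lemma 3 shows that $k\in S$ if and only if (3) has a solution satisfying the condition on the right of (6).

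It remains to write these inequalities as a stationary system. There are matrices $D,E,P,Q$ and vectors $b',b''$, all independent of $k$, such that block $t$ of $My+b$ equals $Dy_t+g_t+h_t$, where

$$g_0=Ey_0+b',\qquad g_t=Py_{t-1}\quad(t\ge1),\qquad h_{k-1}=b'',\qquad h_t=Qy_{t+1}\quad(t\le k-2).$$

Block $t$ of $M^\top\mu$ is then $D^\top\mu_t+g_t^*+h_t^*$, where

$$g^*_0=E^\top\mu_0,\qquad g^*_t=Q^\top\mu_{t-1}\quad(t\ge1),\qquad h^*_{k-1}=0,\qquad h^*_t=P^\top\mu_{t+1}\quad(t\le k-2).$$

Let $x_t=(y_t,\mu_t,g_t,h_t,g_t^*,h_t^*,\sigma_t)$. The scalar $\sigma_t$ will accumulate the last inequality of (3). The first four inequalities of (3) read

$$y_t\ge0,\qquad y_t\ge Dy_t+g_t+h_t,\qquad 0\le\mu_t\le\mathbf 1+D^\top\mu_t+g_t^*+h_t^*. \tag{7}$$

Writing equations as pairs of inequalities, we define the three lists as follows.

- $I$ consists of (7) for $x_0$, together with $g_0=Ey_0+b'$, $\;g_0^*=E^\top\mu_0$ and $\sigma_0=\mathbf 1^\top y_0-b'^\top\mu_0$.
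- $R$ consists of (7) for $x_t$, together with $g_t=Py_{t-1}$, $\;g_t^*=Q^\top\mu_{t-1}$, $\;h_{t-1}=Qy_t$, $\;h_{t-1}^*=P^\top\mu_t$ and $\sigma_t=\sigma_{t-1}+\mathbf 1^\top y_t$.
- $F$ consists of $h_{k-1}=b''$, $\;h^*_{k-1}=0$, $\;\sigma_{k-1}\le b''^\top\mu_{k-1}$ and the condition on the right of (6).

These lists do not depend on $k$. A real sequence $x_0,\dots,x_{k-1}$ satisfying them exists if and only if $k\in S$. Moreover, the pair $(0,0)$ satisfies $R$.

By Lemma 3, every such sequence has $\|\mu_t\|_\infty\le\frac32$ and $\sum_t\|y_t\|_1\le\frac32(\|b'\|_1+\|b''\|_1)$. Hence all coordinates of all $x_t$ lie in an interval $[-C,C]$, where the integer $C$ does not depend on $k$. The affine substitution mapping $[-C,C]$ onto $[0,1]$ gives the required system. □

## 4 A Network for a Stationary System

We now fix an arbitrary stationary system $(I,R,F)$ of dimension $d$. The first commodity will choose a vector $x_t$ in each time unit. The second commodity will test the inequalities by using the capacity that is left over.

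Two obstacles have to be overcome. The edges have no directions, so each commodity could enter the part of the graph intended for the other. Also, the graph is the same at all times, whereas $I$ and $F$ must be tested only once.

### 4.1 The Construction

Let $\xi_1,\dots,\xi_d$ name the coordinates. A *literal* is one of the expressions $\xi_j$ and $1-\xi_j$. After clearing denominators, every inequality $\gamma$ of the system can be written as

$$\text{a sum of literals}\ \ge\ \beta_\gamma, \tag{8}$$

where literals may be repeated and $\beta_\gamma$ is an integer. Inequalities with $\beta_\gamma\le0$ hold on the unit cube and are dropped. We treat the lists $I,R,F$ as disjoint.

In an inequality of $R$, an occurrence of a literal is *old* if it refers to $x_{t-1}$ and *new* if it refers to $x_t$. All occurrences in $I$ are called new, and all occurrences in $F$ are called old.

Let $B_I,B_R,B_F$ be the sums of the numbers $\beta_\gamma$ over the three lists. Choose $m\ge2$ such that no literal has more than $m$ occurrences in total, and put

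$$B=B_I+B_R+B_F,\qquad H=dm+B_I+B_F,\qquad K=\max\{H,\,B+B_R\}.$$

Besides the four terminals, $G$ has nodes $p_\gamma,q_\gamma$ for each inequality $\gamma$, and nodes $u_{j,i},w_{j,i}$ for $1\le j\le d$ and $i\in\mathbb Z/m\mathbb Z$. For each $j$ and $i$ there are two *middle edges*. One belongs to the pair $(u_{j,i},w_{j,i})$ and is labelled $\xi_j$. The other belongs to $(u_{j,i},w_{j,i+1})$ and is labelled $1-\xi_j$. Every middle edge $e$ has two endnodes $e^-,e^+$ of its own.

To each occurrence of a literal we assign a separate middle edge carrying that label. The edge is called old or new according to the occurrence. Unassigned middle edges are called old.

A *link* of width $\beta$ and length $\tau$ consists of $\beta$ internally disjoint paths with $\tau$ edges each, whose inner nodes are new nodes. The edges of $G$ are the following.

**(E1)** There are edges $(s_1,u_{j,i})$ and $(w_{j,i},s_1')$ for all $j,i$. For each middle edge $e$ belonging to a pair $(u,w)$, there is the path $u,e^-,e^+,w$.

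**(E2)** For each $\gamma$ there are links $(s_2,p_\gamma)$ and $(q_\gamma,s_2')$ of width $\beta_\gamma$ and length $1$. The links $(s_2,p_\gamma)$ with $\gamma\in I$ are the *initial gates*. The links $(q_\gamma,s_2')$ with $\gamma\in F$ are the *final gates*.

**(E3)** For each middle edge $e$ assigned to an occurrence in $\gamma$, there are links $(p_\gamma,e^-)$ and $(e^+,q_\gamma)$ of width $1$. Their lengths are $1$ and $1$ if $\gamma\in I\cup F$. For $\gamma\in R$ they are $1$ and $2$ if $e$ is old, and $2$ and $1$ if $e$ is new.

**(E4)** There are *bypasses* $(s_2,q_\gamma)$ for $\gamma\in I$ and $(p_\gamma,s_2')$ for $\gamma\in F$. These are links of width $\beta_\gamma$ and length $5$.

**(E5)** For $\gamma\in I$ there are links $(s_1,s_2)$ of length $1$ and $(p_\gamma,s_1')$ of length $3$. For $\gamma\in F$ there are links $(s_1,q_\gamma)$ of length $3$ and $(s_2',s_1')$ of length $1$. Each has width $\beta_\gamma$. They extend the gate of $\gamma$ to a connection of length $5$ from $s_1$ to $s_1'$.

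**(E6)** There are three *direct links*: a link $(s_1,s_1')$ of width $K-H$ and length $5$, a link $(s_2,s_2')$ of width $B_R$ and length $4$, and a link $(s_2,s_2')$ of width $K-B-B_R$ and length $5$.

Both $s_1$ and $s_1'$ have degree $K$. In the directed models, all edges and links are oriented in the order in which their ends are written. This orientation is acyclic.

For the rest of the section let $k\ge1$, and let the horizon be $T=k+4$. The two direct links from $s_2$ to $s_2'$ can then carry a total of exactly

$$B_R(k+1)+(K-B-B_R)k=Kk-W,\qquad\text{where}\quad W=B_I+B(k-1)+B_F. \tag{9}$$

### 4.2 From Trajectories to Flows

**Lemma 4:** The following statements hold in the directed model without waiting.

(i) If there is a trajectory of length $k$, then $v(k+4)\ge Kk$.

(ii) If there is a rest point, then $v(k+4)\ge K(k-1)$.

*Proof:* Let $x_0,\dots,x_{k-1}$ be a trajectory. At each time $t=0,\dots,k-1$ we send $K$ units of commodity 1 along paths of length $5$. Of these, $K-H$ units take the direct link, and $\beta_\gamma$ units pass through the gate of each $\gamma\in I\cup F$. Every node $u_{j,i}$ receives one unit. It sends the amount $(x_t)_j$ over its middle edge labelled $1-\xi_j$, and the rest over its middle edge labelled $\xi_j$. Every node $w_{j,i}$ then receives one unit.

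The capacity left on a middle edge at time $t+2$ is the value of its label at $x_t$. The initial gates are occupied at the times $1,\dots,k$, and the final gates at the times $3,\dots,k+2$.

Commodity 2 fills its direct links and sends the following further amounts.

*For $\gamma\in R$ and $1\le t\le k-1$*, it sends $\beta_\gamma$ units to $p_\gamma$ at time $t-1$. They cross old middle edges at time $t+1$ and new ones at time $t+2$. The capacity left there suffices because $(x_{t-1},x_t)$ satisfies (8). They reach $s_2'$ through $q_\gamma$ at time $t+5\le T$.

*For $\gamma\in I$*, it sends $\beta_\gamma$ units through the gate at time $0$. They cross the middle edges of $\gamma$ at time $2$, which is possible because $x_0$ satisfies (8), and they use $(q_\gamma,s_2')$ at time $4$. In addition, $\beta_\gamma$ units enter the bypass at each of the times $0,\dots,k-2$. These use $(q_\gamma,s_2')$ at the times $5,\dots,k+3$.

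*For $\gamma\in F$*, it sends $\beta_\gamma$ units to $p_\gamma$ at each of the times $0,\dots,k-1$. All but the last portion take the bypass. The last portion crosses the middle edges of $\gamma$ at time $k+1$, which is possible because $x_{k-1}$ satisfies (8). It uses the gate at time $k+3$.

These amounts add up to $W$, so (i) follows from (9).

For (ii), let every $x_t$ be the rest point and omit the portions of commodity 2 that use a gate. The loss is $B_I+B_F\le K$. □

### 4.3 From Flows to Trajectories

A *potential* on a subgraph is a function $\pi$ on its nodes whose values at adjacent nodes differ by at most one. An edge is *steep* if the difference is exactly one. A route which is at node $i$ at time $t$ has the *phase* $t-\pi(i)$.

As long as a route stays in the subgraph, its phase cannot decrease. The phase is constant only if the route never waits and uses only steep edges, in the direction of increasing potential.

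We use one potential for each commodity.

| node | $\pi_1$ | $\pi_2$ |
|---|---|---|
| $s_1$ | $0$ | – |
| $s_2$ | $1$ | $(-1)$ |
| $u_{j,i}$ | $1$ | $3/2$ |
| $p_\gamma$ | $2$ if $\gamma\in I$, else $3/2$ | $1$ if $\gamma\in I$, else $0$ |
| $e^-$ | $2$ | $1$ if old, $2$ if new |
| $e^+$ | $3$ | $2$ if old, $3$ if new |
| $q_\gamma$ | $3$ if $\gamma\in F$, else $7/2$ | $3$ if $\gamma\in F$, else $4$ |
| $w_{j,i}$ | $4$ | $5/2$ |
| $s_2'$ | $4$ | $(5)$ |
| $s_1'$ | $5$ | – |

We extend $\pi_1$ to the inner nodes of links by linear interpolation. It is a potential on $G$. Its steep edges are exactly those of (E1), of (E5), of the gates, and of the direct link $(s_1,s_1')$.

Let $G'$ arise from $G$ by deleting the four terminals and the direct links. We extend $\pi_2$ linearly along (E3) and (E4); the values in parentheses serve only this purpose. The inner nodes of (E5) receive the value of the end $p_\gamma$ or $q_\gamma$ of their link. Then $\pi_2$ is a potential on $G'$. Its steep edges are exactly the middle edges and the edges of (E3) and (E4) that lie in $G'$.

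On their steep edges, both potentials increase in the direction of the orientation.

**Lemma 5:** The following statements hold in the undirected model with waiting.

(i) At most $Kk$ units of commodity 1 can be delivered within the horizon $k+4$, and none within the horizon $4$.

(ii) If $v(k+4)\ge Kk$, then there is a trajectory of length $k$.

*Proof:* With respect to $\pi_1$, a route of commodity 1 starts with phase at least $0$ and ends with phase at most $T-5=k-1$. Both phases are integers. Since $s_1$ and $s_1'$ have degree $K$, the routes with a given initial phase have weight at most $K$, and so do the routes with a given final phase. This proves (i).

For (ii), fix a flow which delivers $Kk$ units of each commodity.

*Step 1: Commodity 1 defines a sequence of vectors.* Each of the values $0,\dots,k-1$ must occur with weight exactly $K$ as an initial phase, and also as a final phase. The weighted sums of the initial and of the final phases are therefore equal. As phases cannot decrease, every route of commodity 1 has constant phase. It follows the steep edges of $\pi_1$ without waiting.

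Thus commodity 1 saturates

- all edges at $s_1$ at the times $0,\dots,k-1$,
- all edges at $s_1'$ at the times $4,\dots,k+3$,
- the initial gates at the times $1,\dots,k$,
- the final gates at the times $3,\dots,k+2$.

For the last two items, note that in each phase $B_I$ units reach $s_2$ and $\beta_\gamma$ units reach $q_\gamma$ for $\gamma\in F$. The gates are the only steep edges by which they can continue.

In phase $t$, one unit passes through each $u_{j,i}$ and through each $w_{j,i}$. Hence the flows of commodity 1 on the two middle edges belonging to any such node add up to one at time $t+2$. For fixed $j$, these equations link the $2m$ middle edges in a cycle with alternating labels. All edges labelled $1-\xi_j$ therefore carry the same amount, which we call $(x_t)_j$, and all edges labelled $\xi_j$ carry $1-(x_t)_j$. This defines $x_0,\dots,x_{k-1}\in[0,1]^d$ such that

$$\text{the capacity left on a middle edge at time } t+2 \text{ is the value of its label at } x_t. \tag{10}$$

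*Step 2: Commodity 2 avoids $s_1$ and $s_1'$.* By Step 1, a route of commodity 2 cannot arrive at $s_1$ before time $k+1$. It would need at least $\pi_1(s_2')-\pi_1(s_1)=4$ further time units, and would miss the horizon.

Nor can it reach $s_1'$ before time $\pi_1(s_1')-\pi_1(s_2)=4$. It would have to leave $s_1'$ at one of the times $4,\dots,k+3$, when all edges there are saturated.

So a route of commodity 2 either stays within a direct link, or lies in $G'$ apart from its first and last edge. Call the routes of the second kind *inner routes*. By (9), their total weight is at least $W$.

*Step 3: Inner routes have constant phase.* We now use $\pi_2$. The initial phase of an inner route is taken when it arrives in $G'$, and the final phase when it is about to leave $G'$.

Suppose that the route leaves $s_2$ at time $\theta$. If it uses an initial gate, its initial phase is $\theta$. By Step 1 this is either $0$ or at least $k+1$. There are exactly $B$ other edges from $s_2$ into $G'$. They end in nodes of potential $0$ and give the initial phase $\theta+1\ge1$.

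Suppose that the route uses its last edge at time $\theta'\le k+3$. If this edge lies in a final gate, the final phase is $\theta'-3$. By Step 1 this is either $k$ or negative. There are exactly $B$ other edges from $G'$ to $s_2'$. They start in nodes of potential $4$ and give the final phase $\theta'-4\le k-1$.

Since phases cannot decrease, all initial and final phases lie in $\{0,\dots,k\}$. Initial phase $0$ has weight at most $B_I$, and final phase $k$ has weight at most $B_F$. Moreover, final phase $0$ implies initial phase $0$, and initial phase $k$ implies final phase $k$. For the initial as well as the final phases, the weights of $0,1,\dots,k-1,k$ are therefore at most

$$B_I,\ B,\ \dots,\ B,\ B_F,$$

respectively. These bounds add up to $W$, so all of them are attained. The weighted sums of initial and final phases agree once more. Hence, within $G'$, every inner route follows the steep edges of $\pi_2$ without waiting.

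*Step 4: The inequalities hold.* Let $\gamma\in R$ and $1\le t\le k-1$. As the bound $B$ is attained, $\beta_\gamma$ units arrive at $p_\gamma$ with phase $t$. The steep edges from $p_\gamma$ lead only across the middle edges assigned to $\gamma$. The old ones are used at time $t+1$ and the new ones at time $t+2$. By (10), the pair $(x_{t-1},x_t)$ satisfies (8).

Let $\gamma\in I$. As the bound $B_I$ is attained, $\beta_\gamma$ units arrive at $p_\gamma$ with phase $0$. They use the middle edges of $\gamma$ at time $2$, so $x_0$ satisfies (8).

Let $\gamma\in F$. As the bound $B_F$ is attained, $\beta_\gamma$ units leave $q_\gamma$ with phase $k$. Tracing the steep edges backwards, we see that they used the middle edges of $\gamma$ at time $k+1$. So $x_{k-1}$ satisfies (8). □

Combining Lemmas 4 and 5 gives the following result.

**Theorem 2:** *For every stationary system with a rest point there are a network, an acyclic orientation of it, and a positive integer $K$ such that the following holds in all four models. We have $v(T)=0$ for $T\le4$, and*

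$$K(k-1)\le v(k+4)\le Kk\qquad\text{for all } k\ge1. \tag{11}$$

*Equality holds on the right if and only if the system has a trajectory of length $k$.*

*Remark 1:* Apply the construction to the one-dimensional system $x_0=1$, $2x_t=x_{t-1}$. By the proof of Lemma 5, every quickest flow for $v=Kk$ sends exactly $2^{-(k-1)}$ units of commodity 1 over some edge at time $k+1$. Thus even on a small fixed undirected graph the denominators must grow exponentially with $v$. Hu's half-integrality theorem has no dynamic counterpart with any bounded denominator.

## 5 The Minimum Transmission Time of a Fixed Network

### 5.1 Universality

**Theorem 3:** *For every linear-time set $S$ there are a network with unit capacities and unit transmission times, an acyclic orientation of it, and a positive integer $K$ such that, in all four models and for all $k\ge1$,*

$$T(Kk)=\begin{cases}k+4 & \text{if } k\in S,\\ k+5 & \text{if } k\notin S.\end{cases}$$

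*The network also satisfies (11). It can be computed from a machine for $S$ and a linear bound on the running time of that machine.*

*Proof:* Apply Theorem 2 to the system of Theorem 1. We have $v(k+3)\le K(k-1)<Kk$ and $v(k+5)\ge Kk$. So $T(Kk)$ is $k+4$ or $k+5$. The first case occurs exactly if $v(k+4)=Kk$, that is, if $k\in S$. All steps of the construction are effective. □

### 5.2 An Unconditional Lower Bound

**Theorem 4:** *There is a fixed network with unit capacities and unit transmission times, together with an acyclic orientation, for which the following holds in all four models.*

(i) *Given $v$ and $T$ in binary, it is EXPTIME-complete to decide whether $T(v)\le T$.*

(ii) *No deterministic multitape Turing machine computes $T(v)$ from the binary representation of $v$ in $O(v/\log^2v)$ steps.*

*Proof:* We use the time hierarchy theorem of Hennie and Stearns [11]. If $t_2$ is time-constructible and $t_1\log t_1=o(t_2)$, then some binary language is decidable in time $O(t_2)$ but not in time $O(t_1)$. Writing $\ell$ for the input length, we obtain a language $L_0$ decidable in time $O(2^\ell)$ but not in time $O(2^\ell/\ell^2)$. By padding, there is also an EXPTIME-complete binary language $L_1$ decidable in time $O(2^\ell)$. Put $L=0L_0\cup1L_1$.

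Let $S$ consist of the integers whose binary representation is $1\omega$ with $\omega\in L$. A unary number $k$ can be converted to binary in $O(k)$ steps, and $2^{|\omega|}\le k<2^{|\omega|+1}$. Hence $S$ is a linear-time set.

In the network of Theorem 3 we have $\omega\in L$ if and only if $T(Kk)\le k+4$. This proves hardness in (i). Membership in EXPTIME was noted after Lemma 1. Since $Kk=\Theta(2^{|\omega|})$, a machine as in (ii) would decide $L_0$ in time $O(2^\ell/\ell^2)$, which is impossible. □

### 5.3 Undecidable Properties of the Value Function

As in [2], let $\Delta(T)=v(T)-v(T-1)$. Let $T_i(v)$ be the minimum transmission time for commodity $i$ when it has the network to itself.

**Theorem 5:** *In each of the four models, each of the following questions about a given network with unit capacities and unit transmission times is undecidable.*

(i) *Is $v(T)$ convex, that is, is $\Delta(T)$ nondecreasing?*

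(ii) *Is the sequence $\Delta(T)$ eventually periodic?*

(iii) *Does $T(v)=\max\{T_1(v),T_2(v)\}$ hold for all $v$?*

*Proof:* Given a Turing machine $\mathcal M$, let $S$ consist of the powers of two and of all $k$ such that $\mathcal M$ does not halt within $k$ steps on the empty input. This is a linear-time set, and a machine and a time bound for it can be computed from $\mathcal M$. Construct the network of Theorem 3.

Suppose that $\mathcal M$ never halts. Then $S$ contains all positive integers, and $v(T)=K\max\{0,T-4\}$. So (i) and (ii) have the answer yes. By Lemma 5 (i),

$$T_1(v)\ge\lceil v/K\rceil+4=T(v)\ge\max\{T_1(v),T_2(v)\},$$

and (iii) has the answer yes as well.

Suppose that $\mathcal M$ halts. By (11), the deficit $\delta(k)=Kk-v(k+4)$ lies in $[0,K]$. For large $k$ it vanishes exactly at the powers of two. At a large power of two we get $\Delta(k+4)>K>\Delta(k+5)$, so $v(T)$ is not convex.

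If $\Delta$ were eventually periodic, the bounded sequence $\delta$ would be eventually periodic too. Its set of zeros shows that it is not.

Finally, choose $k\notin S$, so that $T(Kk)=k+5$. Commodity 1 alone can deliver $Kk$ units by time $k+4$, as in Lemma 4. Since $2\in S$, every inequality (8) is satisfiable and thus contains at least $\beta_\gamma$ occurrences of literals. The flow of commodity 2 in Lemma 4 can therefore be sent when the middle edges are empty. Hence $T_1(Kk)$ and $T_2(Kk)$ are both at most $k+4$.

All three questions thus have the answer yes exactly if $\mathcal M$ never halts. □

### 5.4 Integral Flows

The hardness in Theorem 4 comes from fractional flows. Let $T_{\rm int}(v)$ be the minimum transmission time when all route weights must be integers.

**Theorem 6:** *For every fixed directed or undirected network without waiting, there are positive integers $v_0,T_0$ such that $T_{\rm int}(v+v_0)=T_{\rm int}(v)+T_0$ for all sufficiently large $v$. In particular, $T_{\rm int}(v)$ can be computed in $O(\log v)$ steps.*

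*Proof:* A *snapshot* records for each edge whether it is used at a given time, and if so, by which commodity and in which direction. There are finitely many snapshots. We admit only those which respect the orientation, if any, and in which commodity $i$ neither enters $s_i$ nor leaves $s_i'$.

Put an empty snapshot before and after a word of $T$ snapshots. The word describes an integral flow with horizon $T$ exactly if consecutive snapshots conserve each commodity at all nodes other than its terminals. These words form a regular language.

By Parikh's theorem [18], the letter counts of a regular language form a semilinear set. This means a finite union of sets, each consisting of a base vector plus all nonnegative integer combinations of finitely many period vectors. Hence the triples formed by a horizon and the two amounts sent within it form a semilinear set. The semilinear sets are exactly those definable in Presburger arithmetic [8], so the graph of $T_{\rm int}$ is semilinear as well.

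Let $(\rho,\tau)$ and $(\rho',\tau')$ be nonzero period vectors of one of its components. As we are dealing with the graph of a function, $\rho$ and $\rho'$ are positive. Adding $\rho'$ copies of the first vector or $\rho$ copies of the second gives the same first coordinate, so $\rho'\tau=\rho\tau'$. Each component therefore lies on a line, and its projection to the first coordinate is eventually periodic.

It follows that, for some $v_0$, the function $T_{\rm int}$ is eventually affine on each residue class modulo $v_0$. Since it is nondecreasing and unbounded, all slopes are equal and positive. This gives the recurrence. A division by the constant $v_0$, a multiplication by $T_0$ and a finite table now suffice to compute $T_{\rm int}(v)$. □

On the network of Theorem 4 without waiting, the integer problem is thus solvable in time linear in the input length, while its linear relaxation provably needs exponential time.

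## 6 Summary and Concluding Remarks

For one commodity, the minimum transmission time of a fixed network is eventually given by a closed formula. We have shown that for two fractional commodities it can encode any linear-time set, even in an undirected graph with unit capacities and unit transmission times. In particular, no exact algorithm for such graphs is polynomial in $\log v$, however its running time may depend on the graph.

These results concern the exact optimum. By Lemma 1, $T(v)$ is easy to determine up to an additive constant depending on the network. Our simulation uses flow values whose number of digits grows linearly with $v$, and we have not tried to keep the graphs small. The following questions remain open.

(1) Does Theorem 3 hold for planar graphs?

(2) In our networks the two commodities compete for many edges. What can be said about directed networks in which they can share only a single arc?

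(3) How difficult is it, for a fixed network, to approximate $v(T)$ with an additive error of $1/T$?

(4) Does Theorem 6 remain true when waiting is allowed? The amounts stored at the nodes are then unbounded, so the finite-state argument no longer applies.

## References

[1] Balaji N, Kiefer S, Novotný P, Pérez GA, Shirmohammadi M (2019) On the complexity of value iteration. *Proc. 46th ICALP*, 102:1–102:15

[2] Burkard RE, Dlaska K, Klinz B (1993) The quickest flow problem. *ZOR – Methods and Models of Operations Research* 37:31–58

[3] De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17:806–821

[4] Ding M, Kyng R, Zhang P (2022) Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587

[5] Fijalkow N, Ouaknine J, Pouly A, Sousa-Pinto J, Worrell J (2018) On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575

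[6] Fleischer L, Skutella M (2007) Quickest flows over time. *SIAM Journal on Computing* 36:1600–1630

[7] Ford LR, Fulkerson DR (1962) *Flows in Networks*. Princeton University Press, Princeton

[8] Ginsburg S, Spanier EH (1966) Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16:285–296

[9] Gottesman D, Irani S (2013) The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *Theory of Computing* 9:31–116

[10] Hall A, Hippler S, Skutella M (2007) Multicommodity flows over time: Efficient algorithms and complexity. *Theoretical Computer Science* 379:387–404

[11] Hennie FC, Stearns RE (1966) Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13:533–546

[12] Hoppe B, Tardos É (2000) The quickest transshipment problem. *Mathematics of Operations Research* 25:36–62

[13] Hu TC (1963) Multi-commodity network flows. *Operations Research* 11:344–360

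[14] Itai A (1978) Two-commodity flow. *Journal of the ACM* 25:596–611

[15] Lin M, Jaillet P (2015) On the quickest flow problem in dynamic networks – a parametric min-cost flow approach. *Proc. 26th ACM-SIAM Symposium on Discrete Algorithms*, 1343–1356

[16] Mangasarian OL (1976) Linear complementarity problems solvable by a single linear program. *Mathematical Programming* 10:263–270

[17] Orlin JB (1981) The complexity of dynamic languages and dynamic optimization problems. *Proc. 13th ACM Symposium on Theory of Computing*, 218–227

[18] Parikh RJ (1966) On context-free languages. *Journal of the ACM* 13:570–581

[19] Saho M, Shigeno M (2017) Cancel-and-tighten algorithm for quickest flow problems. *Networks* 69:179–188

[20] Siegelmann HT, Sontag ED (1995) On the computational power of neural nets. *Journal of Computer and System Sciences* 50:132–150

[21] Zhao Y, Zhao T, Gan T (2026) On the termination of linear constraint loops. arXiv:2612.20477
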